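\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\title{A Finite Formula for the Bayesian Generalization Error of Non-Negative Matrix Factorization at Every True Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error of non-negative matrix factorization (NMF) is governed by a real log canonical threshold (RLCT). Upper bounds for it are known, but exact values have been found only for special true matrices. We prove that, for each inner dimension $H$, one finite formula gives the RLCT for every matrix size and every true matrix. The formula is a minimum over choices of $O(H^2)$ rows and columns, and each remaining row or column contributes one term from a finite table. No positivity, genericity or rank condition is needed. Consequently the denominator of the RLCT is bounded independently of the matrix size. For fixed $H$, the RLCT and its multiplicity are computable in polynomial time, although the number of parameters is unbounded. The log marginal likelihood can also be computed from data in polynomial time, with an error bounded in probability. The formula and the exact algorithm extend to latent class models, factor analysis and tensor factorization.
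\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{Paatero,Lee,Cemgil} describes an $M\times N$ data matrix by a product of two non-negative matrices of inner dimension $H$. In applications to texts, signals and purchase records, $M$ and $N$ are large and $H$ is small. Many parameters give the same product. NMF is therefore a singular statistical model, and counting its parameters does not give its Bayesian generalization error.

Singular learning theory \cite{Watanabe09,Watanabe18} replaces half the number of parameters by the real log canonical threshold (RLCT) $\lambda$, which depends on the true distribution. This number is known for reduced rank regression \cite{Aoyagi}, for binary latent class models with two classes \cite{RG05}, and for factor analysis at generic covariance matrices under a dimension condition \cite{FA}. It is also the input of the singular Bayesian information criterion \cite{Drton}.

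Hayashi and Watanabe \cite{HW} began the study of the RLCT of NMF. For a true matrix of non-negative rank $H_0$ with positive factors, they proved
\[
\lambda\le\tfrac12\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right].
\]
They found the exact value for the zero matrix and for $H=H_0=1$. They left open the tightness of the bound and the construction of a numerical method to check it. The bound was later sharpened \cite{HW2} and extended to gamma priors \cite{Hayashi20}. Recently Hayashi, Maeda and Esaki \cite{HME} replaced $M+N-1$ by $M+N-H_0$, again for positive factors. They proved equality when $H$, $H_0$ and the ordinary rank all coincide.

These results do not determine the RLCT in general. The true factors may be sparse, the non-negative rank may exceed the rank, and the model may have redundant components. Resolution of singularities can be carried out by computer for a small model \cite{RG03}, and there are exact algorithms for hyperplane arrangements \cite{Kosta} and for polynomials in two variables \cite{STT}. NMF, however, has $H(M+N)$ variables, and a computation for one matrix does not carry over to the next.

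In this paper we treat all true matrices of all sizes at once. For each $H$ we construct finitely many tables which give the exact RLCT, one row or column at a time, relative to a core of $O(H^2)$ rows and columns. This yields an algorithm whose running time has exponent $O(H^2)$. Polynomial algorithms for fixed $H$ were known for deciding whether a factorization exists \cite{AGKM,Moitra}, and Moitra's has an exponent of the same order. Those algorithms also reduce the number of variables, by passing to specially chosen factorizations. The RLCT depends on the volume of all approximate factorizations, so we need a reduction which keeps that volume.

The rest of the paper has five sections. Section 2 sets up Bayesian learning and states the Main Theorem. Section 3 prepares four lemmas, and Section 4 gives the proof. Section 5 discusses the marginal likelihood, the non-negative rank and other models. Section 6 concludes.

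\section{Framework and Main Result}

We first recall the role of the RLCT and then state the result.

\subsection{Framework of Bayesian Learning}

Let $W_1,\dots,W_n$ be independent observations from a density $q$. Let $p(W|\theta)$ be a model which contains $q$, and let $\varphi(\theta)$ be a prior. The minus log marginal likelihood is
\[
F_n=-\log\int\prod_{l=1}^n p(W_l|\theta)\,\varphi(\theta)\,\d\theta .
\]
The predictive density is the posterior mean of $p(W|\theta)$. The generalization error $G_n$ is the Kullback--Leibler divergence from $q$ to the predictive density.

We write $f\asymp g$ if $c^{-1}g\le f\le cg$ for a constant $c>0$.

\begin{defi}[{\bf RLCT and multiplicity}]
For a function $K(\theta)\ge0$, put $V(\eps)=\int_{K\le\eps}\varphi(\theta)\,\d\theta$. If
\begin{equation}\label{eq:def}
V(\eps)\asymp\eps^{\lambda}\bigl(\log(1/\eps)\bigr)^{m-1}\qquad(\eps\to+0),
\end{equation}
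we call $\lambda$ the RLCT and $m$ the multiplicity. If $V(\eps)=0$ for small $\eps$, we put $\lambda=\infty$ and leave $m$ undefined.
\end{defi}

In the usual analytic setting, $-\lambda$ is the largest pole of $\int K^z\varphi\,\d\theta$ and $m$ is its order. Let $K(\theta)$ be the Kullback--Leibler divergence from $q$ to $p(\cdot|\theta)$. Under the fundamental conditions of \cite{Watanabe09,Watanabe18},
\begin{align}
\mathbb{E}[G_n]&=\frac{\lambda}{n}+o\Bigl(\frac1n\Bigr),\label{eq:G}\\
F_n&=-\sum_{l=1}^n\log q(W_l)+\lambda\log n-(m-1)\log\log n+O_p(1).\label{eq:F}
\end{align}

\subsection{Main Theorem}

The parameters of NMF are $X\in[0,1]^{M\times H}$ and $Y\in[0,1]^{H\times N}$. Any other interval $[0,c]$ reduces to this one by scaling. For a true matrix $C$ and positive rational numbers $\phi_X,\phi_Y$, we take
\[
K(X,Y)=\|XY-C\|^2,\qquad
\varphi(X,Y)\asymp\prod_{i,h}x_{ih}^{\phi_X-1}\prod_{h,j}y_{hj}^{\phi_Y-1},
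\]
with the Frobenius norm. The case $\phi_X=\phi_Y=1$ is the RLCT of NMF studied in \cite{HW}. The general case includes gamma priors restricted to the cube.

If $\operatorname{rank}C>H$, then $\lambda=\infty$. Otherwise choose any real matrices $A\in\R^{M\times H}$ and $B\in\R^{H\times N}$ with $C=AB$. They need not be non-negative. Put
\[
r=8H(3H+1),\qquad L=\max\{M+N,r\}.
\]
We give each row and each column a \emph{label} in $\R^{H+1}$:
\[
a_i=(1,A_{i\cdot})\quad(1\le i\le M),\qquad a_{M+j}=(2,B_{\cdot j})\quad(1\le j\le N).
\]
If $M+N<L$, the remaining labels are $0$. For a tuple $I$ of indices, $a_I$ denotes the corresponding tuple of labels.

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, always with rational coefficients. A function is semialgebraic if its graph is. For a function with finitely many values, this means that its value is read from the signs of finitely many fixed polynomials. We call such a function a \emph{table}.

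\begin{thm}[{\bf Main Theorem}]\label{thm:main}
Fix $H$, $\phi_X$ and $\phi_Y$.
\begin{enumerate}
\item[\rm(i)] There are finitely many tables $g_\gamma,h_\gamma$ $(\gamma\in\Gamma)$, with values in $\Q\cup\{\infty\}$, such that for all $M,N$ and every $C=AB$,
\begin{equation}\label{eq:main}
\lambda=\min_{\gamma\in\Gamma}\ \min_{I}\ \Bigl[\,g_\gamma(a_I)+\sum_{i\notin I}h_\gamma(a_I,a_i)\Bigr].
\end{equation}
Here $I$ runs over the $r$-tuples of distinct indices in $\{1,\dots,L\}$. The tables can be constructed effectively from $H,\phi_X,\phi_Y$.
\item[\rm(ii)] For a rational matrix $C$ of total bit length $b$, a deterministic algorithm computes $\lambda$ and $m$ in time $c\,(M+N)^{r}\,b^{O(1)}$. The constant $c$ depends only on $H,\phi_X,\phi_Y$.
\end{enumerate}
\end{thm}

The tables do not depend on $M$ or $N$. This has two immediate consequences.

\begin{cor}\label{cor:main}
Fix $H$, $\phi_X$ and $\phi_Y$.
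\begin{enumerate}
\item[\rm(i)] There is a positive integer $D$ such that every finite RLCT, for every matrix size and every true matrix, belongs to $\frac1D\Z$.
\item[\rm(ii)] Fix $C$ with $\lambda<\infty$, and repeat its rows and columns $n_1,\dots,n_{M+N}$ times. When all $n_i>r$, the RLCT of the resulting matrix is the minimum of finitely many fixed rational affine functions of $(n_1,\dots,n_{M+N})$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), take a common denominator of the finite values of the tables. In (ii), there are finitely many possibilities for $(\gamma,a_I)$, and every label occurs outside $I$. For each possibility, the bracket in (\ref{eq:main}) is either always infinite or affine in the $n_i$.
\end{proof}

The statistical meaning of the Main Theorem is as follows. Let $\mathcal N(W|C)$ be the density on $\R^{M\times N}$ proportional to $\exp(-\|W-C\|^2/2)$.

\begin{thm}\label{thm:bayes}
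Let $q(W)=\mathcal N(W|C)$ and $p(W|X,Y)=\mathcal N(W|XY)$, and let the prior be smooth and positive on the closed cube. For every $C$ which the model can realize, {\rm(\ref{eq:G})} and {\rm(\ref{eq:F})} hold with the pair $(\lambda,m)$ given by the Main Theorem for $\phi_X=\phi_Y=1$.
\end{thm}

Indeed, this Gaussian model satisfies the fundamental conditions, and its Kullback--Leibler divergence is $\|XY-C\|^2/2$.

\begin{rem}\rm
The exact values in \cite{HW} have the shape of (\ref{eq:main}). For a positive true matrix and $H=H_0=1$, each row and each column contributes $1/2$, and there is a constant term $-1/2$. For $C=O$ there are two alternatives: either each row contributes $H/2$, or each column does.
\end{rem}

\section{Preparation}

The proof uses only one structural property of NMF, which we now isolate.

\begin{defi}[{\bf Block model}]
A block model consists of positive integers $p,e,k$ and the following data, where $x\in(0,1)^p$ and the label $a$ ranges over a fixed Euclidean space:
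\begin{itemize}
\item a semialgebraic map $\psi(x,a)$ with values in $\R^e$;
\item a semialgebraic function $w(x,a)\ge0$, integrable in $x$ for every $a$;
\item a $k$-linear map $T$ from $(\R^e)^k$ to a Euclidean space, with rational coefficients.
\end{itemize}
For labels $a_1,\dots,a_L$, the parameter is $(x_1,\dots,x_L)\in(0,1)^{pL}$. With $v_i=\psi(x_i,a_i)$, we put
\begin{equation}\label{eq:block}
K=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\|T(v_{i_1},\dots,v_{i_k})\|^2,\qquad
\varphi=\prod_{i=1}^L w(x_i,a_i).
\end{equation}
\end{defi}

We may always adjoin a dummy label with $\psi=0$ and $w=1$. Blocks with this label do not change $V(\eps)$, so $L$ can be enlarged freely.

NMF is a block model with $p=H$, $e=4H$ and $k=2$. We use
\[
v_i=(X_{i\cdot},A_{i\cdot},0,0),\qquad v_{M+j}=(0,0,Y_{\cdot j},B_{\cdot j}),
\]
and $T(v,\tilde v)=v^{(1)}\cdot\tilde v^{(3)}-v^{(2)}\cdot\tilde v^{(4)}$, where the superscripts denote the four parts. The weight $w$ is $\prod_hx_h^{\phi_X-1}$ for a row and $\prod_hx_h^{\phi_Y-1}$ for a column. Labels whose first coordinate is neither $1$ nor $2$ are dummies.

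Throughout, we use the Tarski--Seidenberg theorem \cite{BPR}. It says that a set defined by a first-order formula from semialgebraic sets is semialgebraic, and that a description of it can be computed.

Four lemmas are needed. The first makes the blocks independent of one another once a bounded number of them is fixed. It is suggested by the rank-one argument of \cite{HW}, where one row and one column control all the errors. The choice of a basis of maximal volume is the standard construction of a barycentric spanner \cite{AK}.

Let $I$ be a tuple of $ke$ distinct indices, divided into consecutive groups $I_1,\dots,I_k$ of size $e$. We say that $v\in\R^e$ is \emph{dominated} by $v_I$ if, for every $j$, it is a linear combination of $(v_l)_{l\in I_j}$ with coefficients in $[-1,1]$. Let $K_I$ be the part of the sum (\ref{eq:block}) in which all indices belong to $I$.

\begin{lem}\label{lem:core}
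Let $L\ge ke$. For any $v_1,\dots,v_L\in\R^e$, there is a tuple $I$ such that every $v_i$ with $i\notin I$ is dominated by $v_I$. For every such $I$,
\[
K_I\le K\le (e^2L)^kK_I .
\]
\end{lem}

\begin{proof}
Among the vectors, choose a basis of their span with maximal volume. By Cramer's rule, every $v_i$ has coordinates in $[-1,1]$ in this basis. Add arbitrary indices to obtain a group $I_1$ of size $e$. Remove this group and repeat, to obtain $I_2,\dots,I_k$. This proves the first claim.

Consider distinct indices $i_1,\dots,i_k$, one of which lies outside $I$. The other $k-1$ indices miss some group $I_j$. Expand the outside vector in that group. By multilinearity we get $e$ terms with coefficients in $[-1,1]$. Each has distinct indices, and fewer of them lie outside $I$. Repeating this gives $\|T(v_{i_1},\dots,v_{i_k})\|\le e^k\sqrt{K_I}$. The sum $K$ has at most $L^k$ terms.
\end{proof}

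The second lemma provides coordinates in which functions are comparable to monomials.

\begin{defi}[{\bf Charts}]
Write $t_{<j}=(t_1,\dots,t_{j-1})$. Given signs $\sigma_j=\pm1$ and Borel functions $\eta_j,\alpha_j,\beta_j$ of $t_{<j}$, for $1\le j\le d$, put
\[
s_j=\sigma_j\bigl(t_j-\eta_j(t_{<j})\bigr),\qquad
\Delta_j=\{t\in\R^j:\ \alpha_i<s_i<\beta_i\ \text{for all } i\le j\}.
\]
These data form a chart $\Delta=\Delta_d$ if $\Delta\subset(0,1)^d$ and
\[
0\le2\alpha_j\le\beta_j,\quad\beta_j>0\qquad\text{on }\Delta_{j-1}\quad(1\le j\le d).
\]
Let $\kappa\ge1$ and a finite set $Q\subset\Q$ be given. A function $f$ on $\Delta_j$ is monomial if it is identically zero, or if
\[
\kappa^{-1}b\,s^\mu\le f\le b\,s^\mu,\qquad s^\mu=s_1^{\mu_1}\cdots s_j^{\mu_j},
\]
for some $\mu\in Q^j$ and $b>0$. We call $\mu$ its exponent and $b=\sup f/s^\mu$ its coefficient. The chart is good for a family of functions if each member is monomial on $\Delta$ and each $\alpha_j,\beta_j$ is monomial on $\Delta_{j-1}$.
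\end{defi}

By Fubini's theorem, the triangular bijection $t\mapsto s$ preserves Lebesgue measure. A \emph{template} is a choice of the data $\sigma_j,\eta_j,\alpha_j,\beta_j$ in which the functions are semialgebraic jointly in $t_{<j}$ and some parameters. A template need not give a chart for every value of the parameters.

\begin{lem}\label{lem:chart}
Let $f_l(c,t)\ge0$ be finitely many semialgebraic functions of a parameter $c$ and of $t\in(0,1)^d$. One can construct $\kappa$, $Q$ and finitely many templates $\Delta(c_1,\dots,c_{3d})$ with the following property. For every finite nonempty set $S$ of parameters, the charts $\Delta(c_1,\dots,c_{3d})$ with $c_j\in S$ which are good for the whole family $\{f_l(c,\cdot)\}_{l,\,c\in S}$ cover $(0,1)^d$ up to a null set.
\end{lem}

For a single parameter, this is a weak form of the preparation theorem of Parusi\'nski and Lion--Rolin \cite{Parusinski,LR}. The idea of describing each cell by a bounded number of members of a large family comes from vertical decompositions \cite{CEGS}. What we need is that $\kappa$, $Q$ and the templates do not depend on $S$, so we give a full proof.

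\begin{proof}
(Step 1) Let $d=1$, and consider one parameter $c$.

Describe the graph of $f_l$ by sign conditions on finitely many polynomials $\Phi(c,t,y)=\sum_j\Phi_j(c,t)y^j$. For given $(c,t)$, one of them vanishes at $y=f_l(c,t)$ without vanishing identically in $y$. Otherwise the graph would contain a vertical segment. If $y>0$, the largest of the terms $|\Phi_j|y^j$ is positive, and it is at most $\deg\Phi$ times another one. Hence the $(c,t)$-space has a finite semialgebraic partition such that, on each piece, each $f_l$ is zero or
\[
f_l\asymp|\Phi_j/\Phi_{j'}|^{1/(j'-j)}
\]
for a fixed pair of coefficients which do not vanish on the piece.

Factor the nonzero polynomials $\Phi_j(c,\cdot)$ over $\mathbb C$. For each root $\omega$,
\[
|t-\omega|\asymp\max\{|t-\operatorname{Re}\omega|,\ |\operatorname{Im}\omega|\}.
\]
Let $E(c)$ consist of $0$, $1$, the boundary points of the slices of the pieces at $c$, and all the numbers $\operatorname{Re}\omega$ and $\operatorname{Re}\omega\pm\operatorname{Im}\omega$. The size of $E(c)$ is bounded. Listing its elements in increasing order expresses them by finitely many semialgebraic functions of $c$. On each component of $(0,1)\setminus E(c)$, each $f_l(c,\cdot)$ is zero or satisfies
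\begin{equation}\label{eq:prep}
f_l(c,t)\asymp b\prod_{\xi\in E(c)}|t-\xi|^{\mu_\xi},
\end{equation}
where $b>0$ does not depend on $t$. The exponents lie in a fixed finite subset of $\Q$, and the implied constant does not depend on $c$.

\medskip\noindent(Step 2) Let $d=1$, and consider a set $S$.

Put $E=\bigcup_{c\in S}E(c)$, and cut each component of $(0,1)\setminus E$ at its midpoint. Each half has the form
\[
t=\eta+\sigma s,\qquad 0<s<|\eta-\eta'|/2,\qquad\eta,\eta'\in E .
\]
Since $\eta$ is the point of $E$ nearest to $t$, every $\xi\in E$ satisfies
\[
\tfrac12\max\{s,|\eta-\xi|\}\le|t-\xi|\le2\max\{s,|\eta-\xi|\}.
\]
Cut again at all the values $s=|\eta-\xi|$. On each resulting interval $\alpha<s<\beta$, every $f_l(c,\cdot)$ with $c\in S$ is monomial, by (\ref{eq:prep}). Each function involves only the boundedly many points of its own set $E(c)$. Hence $\kappa$ and $Q$ can be chosen independently of $S$.

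If $\beta<2\alpha$, then $s$ varies by a factor less than $2$. After enlarging $\kappa$, the functions are monomial with exponent $0$. In this case we replace $(\eta,\alpha,\beta)$ by $(\eta+\sigma\alpha,0,\beta-\alpha)$, which describes the same interval. All the intervals are now good charts. Each is obtained from three points of $E$ by one of finitely many semialgebraic rules. This proves the case $d=1$.

\medskip\noindent(Step 3) Let $d>1$, and write $t=(u,t_d)$.

Apply the case $d=1$ with parameter $(c,u)$. Taking the same $u$ in all three parameters, we get templates $\delta(\mathbf c,u)$ with $\mathbf c=(c_1,c_2,c_3)$. For each $\delta$, we define non-negative semialgebraic functions of $((\mathbf c,c),u)$. They are all zero unless $\delta(\mathbf c,u)$ is a chart. If it is a chart, they are:
\begin{itemize}
\item its bounds $\alpha$ and $\beta$;
\item for each $l$, the indicator that $f_l(c,u,\cdot)$ vanishes on it;
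\item for each $l$ and each allowed exponent $\mu$, the coefficient of $f_l(c,u,\cdot)$ if this function is a nonzero monomial with exponent $\mu$, and $0$ otherwise.
\end{itemize}
Apply the induction hypothesis to these functions, with the parameter sets $\{(\mathbf c,c):c\in S\}$ for $\mathbf c\in S^3$. The resulting templates depend on $\mathbf c$ and on $3(d-1)$ further elements of $S$.

For almost every $(u,t_d)$, the point $t_d$ lies in a good interval $\delta(\mathbf c,u)$, and $u$ lies in a chart $\Delta'$ which is good for the functions attached to $(\delta,\mathbf c)$. A monomial function vanishes everywhere or nowhere. Therefore $\delta(\mathbf c,u')$ is good, with the same exponents, for every $u'\in\Delta'$. Its bounds and the relevant coefficients are monomial on $\Delta'$. Thus $\Delta'$ and $\delta$ together form a good chart which contains $(u,t_d)$.

All these constructions are effective by quantifier elimination.
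\end{proof}

The last two lemmas evaluate the integral over a good chart. They are variants of the Newton polyhedron method; see \cite{Lin}. Preparation theorems were applied to volumes in \cite{CLR}.

Let $\Delta$ be good for a function $f\not\equiv0$, and put $y_j=-\log_2s_j$. There are affine functions $\ell_j^\pm(y_{<j})$ and $\ell(y)$, and a constant $R$, such that on $\Delta$
\begin{equation}\label{eq:log}
|\log_2\beta_j+\ell_j^-|\le R,\quad
|\log_2\alpha_j+\ell_j^+|\le R,\quad
|\log_2(fs_1\cdots s_d)+\ell|\le R .
\end{equation}
If $\alpha_j\equiv0$, we put $\ell_j^+=\infty$ instead. The linear parts are determined by the exponents. The constant terms are determined, up to a bounded error, by the coefficients. Let $\rho$ be $R+1$ plus the largest $1$-norm of the linear part of a finite $\ell_j^\pm$, and put
\[
\Omega=\{y\in\R^d:\ \ell_j^-(y)-\rho\le y_j\le\ell_j^+(y)+\rho\ \text{ for all }j\}.
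\]

\begin{lem}\label{lem:sum}
With a constant depending only on $d$, $R$ and the exponents,
\[
\int_\Delta f\,\d t\asymp\sum_{y\in\Omega\cap\Z^d}2^{-\ell(y)} .
\]
\end{lem}

\begin{proof}
Let $\Omega'$ be the image of $\Delta$ in the $y$-space. The left side is comparable to $\int_{\Omega'}2^{-\ell(y)}\d y$. Rounding a point of $\Omega'$ gives a point of $\Omega\cap\Z^d$ and changes $\ell$ by $O(1)$. This bounds the integral by a constant times the sum.

Conversely, let $y^*\in\Omega$. Suppose that $y_{<j}$ comes from a point of $\Delta_{j-1}$ and is within $O(1)$ of $y^*_{<j}$. By (\ref{eq:log}), $y_j^*$ is within $O(1)$ of the interval $(-\log_2\beta_j,-\log_2\alpha_j)$ allowed for $y_j$. This interval has length at least $1$, because $\beta_j\ge2\alpha_j$. By induction and Fubini's theorem, $\Omega'$ meets a ball of radius $O(1)$ about $y^*$ in volume at least $1$. For $y^*\in\Z^d$ these balls have bounded overlap. This gives the other inequality.
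\end{proof}

Now let the chart $\Delta_\eps$ and the function $f_\eps$ depend on a small $\eps>0$. Assume that $\kappa$, the exponents and the set of vanishing $\alpha_j$ are fixed. Assume also that every coefficient is comparable to a fixed power of $\eps$. With $\tau=\log_2(1/\eps)$, we may then take
\[
\ell_j^\pm(y)=\tau\bar\ell_j^\pm(y/\tau),\qquad\ell(y)=\tau\bar\ell(y/\tau),
\]
where the affine functions $\bar\ell_j^\pm,\bar\ell$ and the constant $R$ do not depend on $\eps$. Put
\[
\Pi=\{u\in\R^d:\ \bar\ell_j^-(u)\le u_j\le\bar\ell_j^+(u)\ \text{ for all }j\}.
\]

\begin{lem}\label{lem:lp}
Suppose that $\int_{\Delta_\eps}f_\eps\,\d t<\infty$ for small $\eps$. Then $\bar\ell$ attains a minimum $\lambda^*$ on $\Pi$, the set $\Pi^*$ of minimizers is compact, and
\[
\int_{\Delta_\eps}f_\eps\,\d t\asymp\eps^{\lambda^*}\tau^{\dim\Pi^*}.
\]
\end{lem}

\begin{proof}
The set $\Omega$ is nonempty for all large $\tau$. So the inequalities of $\Pi$ can be satisfied with arbitrarily small error, and $\Pi\ne\emptyset$ by Farkas' lemma. By the choice of $\rho$, we have $\Omega\supset\tau\Pi+[-1,1]^d$. If $\Pi$ contained a ray on which $\bar\ell$ is bounded above, the sum in Lemma \ref{lem:sum} would diverge. Hence the minimum exists and $\Pi^*$ is compact.

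Hoffman's theorem \cite{Hoffman} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. The constant does not depend on their constant terms. Thus every point of $\Omega$ is within $O(1)$ of $\tau\Pi$. A second application, to $\tau\Pi^*$, gives $c>0$ such that
\[
\ell(y)\ge\lambda^*\tau+c\operatorname{dist}(y,\tau\Pi^*)-O(1)\qquad(y\in\Omega).
\]
For $j\ge1$, there are $O(j^d\tau^{\dim\Pi^*})$ lattice points within distance $j$ of $\tau\Pi^*$. Summing over $j$ in Lemma \ref{lem:sum} gives the upper bound. The lattice points of $\tau\Pi^*+[-1,1]^d$ give the lower bound.
\end{proof}

\section{Proof of Main Theorem}

We prove the result for every block model.

\begin{thm}\label{thm:block}
Fix a block model and put $r=ke(3p+1)$. One can construct finitely many tables such that {\rm(\ref{eq:main})} holds for all $L\ge r$ and all labels. For rational labels of total bit length $b$, the pair $(\lambda,m)$ can be computed in time $cL^rb^{O(1)}$, where $c$ depends only on the model.
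\end{thm}

\begin{proof}
The proof also shows that $V$ has an order of the form (\ref{eq:def}), unless it vanishes for small $\eps$.

\medskip\noindent(Step 1) We separate the blocks.

For a tuple $I$ of $ke$ distinct indices, write $t=x_I\in(0,1)^d$, where $d=kep$. Define
\begin{align*}
f_0(a_I,\eps;t)&=\mathbf 1[K_I\le\eps]\prod_{i\in I}w(x_i,a_i),\\
f(a_I,a,t;x)&=\mathbf 1[\psi(x,a)\text{ is dominated by }v_I]\;w(x,a),\\
V_I(\eps)&=\int f_0(a_I,\eps;t)\prod_{i\notin I}\Bigl(\int f(a_I,a_i,t;x_i)\,\d x_i\Bigr)\d t .
\end{align*}
The functions $f_0$ and $f$ are semialgebraic and do not depend on $L$. Lemma \ref{lem:core} gives
\begin{equation}\label{eq:VI}
V(\eps)\le\sum_IV_I(\eps)\le L^{ke}\,V\bigl((e^2L)^k\eps\bigr).
\end{equation}
It is therefore enough to find the order of $\sum_IV_I(\eps)$.

\medskip\noindent(Step 2) We construct charts for all the blocks together.

Apply Lemma \ref{lem:chart} to $f$ as a function of $x$, where $S$ is the single parameter $z=(a_I,a,t)$. List each resulting template once for every choice of the exponents and of the set of vanishing $\alpha_j$. This gives a finite list $\Delta^\nu(z)$. Call $\nu$ \emph{usable} at $z$ if $\Delta^\nu(z)$ is good for $f$ with these prescribed data, and $f$ is nonzero on it. Let $b_{\nu l}(z)$ be the coefficients of $f$ and of the nonzero bounds when $\nu$ is usable, and let them all be $0$ otherwise. These are finitely many semialgebraic functions.

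Next apply Lemma \ref{lem:chart} to $f_0$ and all the $b_{\nu l}$ as functions of $t$, with
\[
S=\{(a_I,\eps,a_i):i\notin I\}.
\]
We obtain finitely many \emph{base templates} $\delta(a_I,a_J,\eps)$. Here $J$ is a tuple of $3d$ indices outside $I$, possibly with repetitions.

Consider a good base chart on which $f_0\ne0$. The functions $b_{\nu l}(a_I,a_i,\cdot)$ are monomial on it. So, for each $i$, a given $\nu$ is usable at all its points or at none. Choose a usable $\nu_i$ for every $i\notin I$. Then
\begin{equation}\label{eq:product}
t\in\delta(a_I,a_J,\eps),\qquad x_i\in\Delta^{\nu_i}(a_I,a_i,t)\quad(i\notin I)
\end{equation}
is a chart in $(0,1)^{pL}$. It is good for the integrand $f_0\prod_if$ of $V_I$, with $\kappa$ and $Q$ now depending on $L$. By Fubini's theorem, the charts (\ref{eq:product}) cover the set where this integrand is positive, up to a null set. Hence $V_I(\eps)$ is comparable to the sum of the integrals over them. The constant depends only on $L$ and the model.

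\medskip\noindent(Step 3) We let $\eps$ tend to $0$.

Fix $(I,J,\delta)$. The conditions in Step 2 split into one condition on $(a_I,a_J,\eps)$ and one condition on $(a_I,a_J,a_i,\eps)$ for each $i\notin I$. The first says that the base template is a good chart for $f_0$, with $f_0\ne0$. The others say that the functions $b_{\nu l}(a_I,a_i,\cdot)$ are monomial on it. When a function on the base chart has several possible exponents, take the first in a fixed order.

These conditions and exponents are semialgebraic. For fixed labels, they are therefore constant for all small $\eps$. Each coefficient on the base chart is one of finitely many fixed semialgebraic functions of $\eps$ and of the labels just listed. Apply the case $d=1$ of Lemma \ref{lem:chart} to it, in the variable $\eps$. One good interval has endpoint $0$, and there $s=\eps$ or $s\asymp1$ as $\eps\to0$. So each nonzero coefficient is comparable to $\eps^\mu$, where $\mu$ lies in a fixed finite subset of $\Q$. Being comparable to $\eps^\mu$ near $0$ is a first-order condition on the labels.

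Lemma \ref{lem:lp} now applies to (\ref{eq:product}), since $w$ is integrable. The linear program has the form
\begin{equation}\label{eq:LP}
\begin{gathered}
\text{minimize}\quad\ell_0(u)+\sum_{i\notin I}\ell_{\pi_i}(u,u_i)\\
\text{subject to}\quad u\in\Pi_0\subset\R^d,\qquad(u,u_i)\in\Pi_{\pi_i}\subset\R^{d+p}.
\end{gathered}
\end{equation}
Both the \emph{base program} $(\Pi_0,\ell_0)$ and each \emph{local program} $\pi=(\Pi_\pi,\ell_\pi)$ consist of a rational polyhedron and a rational affine function. They belong to finite lists which depend only on the model.

For each $\delta$, the preceding discussion gives two tables. The first takes $(a_I,a_J)$. It rejects the base chart if the first condition fails for small $\eps$, and otherwise returns $(\Pi_0,\ell_0)$. The second takes $(a_I,a_J,a_i)$ and returns the set $\mathcal P_i$ of local programs which come from the usable $\nu$. We put $\mathcal P_i=\emptyset$ if the condition for $i$ fails.

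The programs (\ref{eq:LP}) which occur are exactly those with an accepted $(I,J,\delta)$ and arbitrary choices $\pi_i\in\mathcal P_i$. By Lemma \ref{lem:lp} and (\ref{eq:VI}), $\lambda$ is the least of their optimal values. Moreover, $m-1$ is the largest dimension of an optimal set among the programs of value $\lambda$. If no program occurs, then $\lambda=\infty$.

\medskip\noindent(Step 4) We derive the formula.

The optimal set of (\ref{eq:LP}) is nonempty and compact, so it contains a vertex $(u,(u_i))$ of the feasible set. Let $\mathcal E_0\subset\R^d$ and $\mathcal E_i\subset\R^{d+p}$ be the affine spaces defined by the constraints of $\Pi_0$ and $\Pi_{\pi_i}$ which are tight at this vertex. The vertex is the only common solution of the tight constraints. Hence
\[
\{u\}=\mathcal E_0\cap\bigcap_{i\notin I}\operatorname{pr}(\mathcal E_i),
\]
where $\operatorname{pr}$ is the projection to $\R^d$. The spaces on the right belong to a fixed finite family of rational affine subspaces. Therefore $u$ lies in a finite set $U\subset\Q^d$ which does not depend on $L$ or on the labels.

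Let $\ell_\pi^*(u)$ be the minimum of $\ell_\pi(u,\cdot)$ over the fiber of $\Pi_\pi$ at $u$. Put $\ell_\pi^*(u)=\infty$ if there is no minimum. The value of (\ref{eq:LP}) is the minimum of $\ell_0(u)+\sum_i\ell_{\pi_i}^*(u)$ over $u\in U\cap\Pi_0$. For fixed $u$, the choices of the $\pi_i$ are independent. Thus
\begin{equation}\label{eq:formula}
\lambda=\min_{I,J,\delta}\ \min_{u\in U}\ \Bigl[\ell_0(u)+\sum_{i\notin I}\min_{\pi\in\mathcal P_i}\ell_\pi^*(u)\Bigr],
\end{equation}
where $\ell_0(u)$ means $\infty$ if the base chart is rejected or $u\notin\Pi_0$.

Extend $I$ to a tuple of $r=ke+3d$ distinct indices which contains all the indices of $J$. Let $\gamma$ record $\delta$, $u$ and the positions of $J$ in this tuple. Let $h_\gamma$ be the summand in (\ref{eq:formula}). Let $g_\gamma$ be $\ell_0(u)$ plus the summands of the $3d$ added indices. These are tables, and (\ref{eq:formula}) becomes (\ref{eq:main}).

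\medskip\noindent(Step 5) We compute the multiplicity.

There are exponentially many choices of $(\pi_i)$. We claim that it suffices to consider those in which $\mathcal P_i=\mathcal P_j$ implies $\pi_i=\pi_j$.

Take a program of value $\lambda$ whose optimal set $\mathcal O$ has dimension $m-1$. Let $\mathcal O'$ be the projection of $\mathcal O$ to $\R^d$. For $u\in\mathcal O'$, each $\pi_i$ minimizes $\ell_\pi^*(u)$ over $\mathcal P_i$, because no program has value less than $\lambda$. In particular,
\begin{equation}\label{eq:same}
\mathcal P_i=\mathcal P_j\quad\Longrightarrow\quad\ell^*_{\pi_i}=\ell^*_{\pi_j}\ \text{ on }\mathcal O'.
\end{equation}
Fix $u^\circ$ in the relative interior of $\mathcal O'$. For each $\pi$ in use, let $d_\pi$ be the dimension of the set of minimizers of $\ell_\pi(u^\circ,\cdot)$ in the fiber of $\Pi_\pi$. The fiber of $\mathcal O$ at $u^\circ$ is the product of these sets, so
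\[
\dim\mathcal O=\dim\mathcal O'+\sum_{i\notin I}d_{\pi_i}.
\]
In each class of indices with the same $\mathcal P_i$, choose a program in use with the largest $d_\pi$, and assign it to the whole class. By (\ref{eq:same}), the new linear program has value $\lambda$, and its optimal set has a nonempty fiber at every point of $\mathcal O'$. The dimension of the fiber at $u^\circ$ has not decreased. So the new optimal set has dimension at least $m-1$, which proves the claim.

The algorithm runs through the $O(L^r)$ triples $(I,J,\delta)$ and evaluates the tables of Step 3. The number of possible sets $\mathcal P_i$ is bounded independently of $L$. By the claim, it therefore has to solve only a bounded number of programs (\ref{eq:LP}) for each triple. Each has $pL$ variables and $O(L)$ constraints. Linear programming finds its value in polynomial time. It also finds which constraints are tight on the whole optimal set, and hence the dimension of that set.
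\end{proof}

\begin{proof}[Proof of Main Theorem]
For NMF we have $ke(3p+1)=8H(3H+1)$. Replacing the prior by a comparable one does not change (\ref{eq:def}). So (i) follows from Theorem \ref{thm:block}. For (ii), Gaussian elimination either shows that $\operatorname{rank}C>H$ or produces rational matrices $A,B$ of polynomial bit length. We then apply the algorithm of Theorem \ref{thm:block}.
\end{proof}

\section{Discussion}

We give an application to the marginal likelihood, explain why $H$ has to be fixed, and extend the result to other distributions and models.

\subsection{Minus Log Bayesian Marginal Likelihood}

In practice the true matrix is unknown. An estimate cannot simply be substituted into (\ref{eq:main}), because $\lambda$ is discontinuous in $C$. The singular BIC \cite{Drton} addresses this difficulty by using the RLCTs at generic points of the submodels. Our charts give an approximation which is valid at every true matrix.

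\begin{thm}\label{thm:data}
Fix $H$, and consider the setting of Theorem \ref{thm:bayes}. There is a deterministic algorithm with the following properties. Its input, of bit length $b$, consists of $n\ge3$ and the sample mean $\bar W$ rounded to multiples of $1/n$. It runs in time $c_H((M+N)\log n)^{O(H^2)}b^{O(1)}$ and returns a number $\hat Z>0$. For every fixed realizable $C$,
\[
F_n=-\sum_{l=1}^n\log\mathcal N(W_l|\bar W)-\log\hat Z+O_p(1)\qquad(n\to\infty).
\]
\end{thm}

\begin{proof}
Write $V_C(\eps)$ for the volume of $\{\|XY-C\|^2\le\eps\}$ in the cube.

Project the columns of the input matrix onto the span of at most $H$ of them. Try all choices, and let $\hat C$ be a projection with the least error. Since $C$ is spanned by at most $H$ of its own columns, $\|\hat C-C\|=O_p(n^{-1/2})$.

Put $\Lambda=\lceil\log_2n\rceil^2$. For rational $\eps>0$, we compute a number $\tilde V(\eps)$ with
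\begin{equation}\label{eq:approx}
c^{-1}V_{\hat C}(\eps)\le\tilde V(\eps)\le cV_{\hat C}(c\eps)+2^{-\Lambda},
\end{equation}
where $c$ depends only on $H,M,N$. Steps 1 and 2 of Section 4 hold for all $\eps$ and all labels, with uniform constants. Apply them to $\hat C$, and replace the integral over each chart (\ref{eq:product}) by the sum of Lemma \ref{lem:sum}.

The coefficients are values of fixed semialgebraic functions at rational points. They are thus roots of nonzero integer polynomials of bounded degree and polynomial bit length. Their logarithms can be found within $1$ by polynomially many sign tests. We also round the contributions of the base and of each block to $\ell(y)$ to integers. These roundings only change $c$.

Keep the lattice points with $\max_j|y_j|\le\Lambda$, and let $\tilde V(\eps)$ be the total sum plus $2^{-\Lambda}$. In any chart, $s_j<\beta_j\le2(\beta_j-\alpha_j)\le2$. So the rounding argument in Lemma \ref{lem:sum} loses only points with some $s_j<2^{-\Lambda}$. These have volume $O(2^{-\Lambda})$, and the integrand is at most $1$. This proves (\ref{eq:approx}).

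Fix $(I,J,\delta)$ and the $d$ base coordinates of $y$. The sum over all $(\nu_i)$ and all the other coordinates is then a product over $i\notin I$ of sums with $O(\Lambda^H)$ terms. Since $d=8H^2$, this gives the stated running time. We output
\[
\hat Z=\sum_{0\le j\le\log_2n}2^{-j^2}\,\tilde V(2^j/n).
\]

On the event $n\|\hat C-C\|^2\le R$, we have
\[
V_{\hat C}(\eps)\le V_C(2\eps+2R/n),\qquad V_C(1/n)\le V_{\hat C}\bigl((2+2R)/n\bigr).
\]
By (\ref{eq:def}), $V_C(x/n)=O(x^\lambda V_C(1/n))$ uniformly for $x\ge1$, and $2^{-\Lambda}=o(V_C(1/n))$. Hence $\hat Z=O(V_C(1/n))$. One fixed term with $2^j\ge2+2R$ gives the reverse bound for large $n$. The event has probability arbitrarily close to $1$ when $R$ is large. Therefore
\[
-\log\hat Z=\lambda\log n-(m-1)\log\log n+O_p(1).
\]
Finally, $\sum_l\log\{\mathcal N(W_l|\bar W)/q(W_l)\}=n\|\bar W-C\|^2/2=O_p(1)$. The theorem follows from (\ref{eq:F}).
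\end{proof}

\subsection{Relationship with the Non-negative Rank}

In this subsection the prior is uniform. The RLCT of reduced rank regression depends on the true matrix only through its rank \cite{Aoyagi}. For NMF, even the rank and the non-negative rank together do not suffice.

For example, let $M=N=H=2$. A true matrix of rank two with factors in the interior of the cube has $\lambda=2$ \cite{HME}. For $C=\operatorname{diag}(1/2,1/2)$, the exact factors are diagonal up to a permutation of the components. Near them, non-negativity forces all four off-diagonal entries to be $O(\sqrt\eps)$. The diagonal of $C$ gives two further independent conditions. Hence $V(\eps)\asymp\eps^3$ and $\lambda=3$.

In the other direction, RLCTs determine the non-negative rank.

\begin{prop}\label{prop:rank}
Let $C\in[0,1]^{M\times N}$ have non-negative rank $H_0\le H$. Let $C_P$ be obtained by adding $P\ge1$ zero rows and $P$ zero columns. Its RLCT $\lambda_P$ satisfies
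\[
P(H+H_0)\le2\lambda_P\le P(H+H_0)+H(M+N).
\]
In particular, $H_0=\lfloor2\lambda_P/P\rfloor-H$ whenever $P>H(M+N)$.
\end{prop}

\begin{proof}
Put $\delta=\sqrt\eps$. Take a non-negative factorization of $C$ with $H_0$ components, and scale each column of the left factor to have maximum $1$. Both factors then lie in the cube. Add $H-H_0$ zero components.

Let the $H(M+N)$ old entries vary within $\delta$ of these values. Require all new entries of $X$ to be at most $\delta$. Require the same of the new entries in the first $H_0$ rows of $Y$. The error is then $O(\delta)$, and the volume is at least $\delta^{H(M+N)+P(H+H_0)}$. This proves the upper bound.

Conversely, suppose that $\|XY-C_P\|\le\delta$ with $\delta$ small. By compactness, there is a constant $c>0$ such that at least $H_0$ components $h$ have $\max_ix_{ih}\ge c$ and $\max_jy_{hj}\ge c$. By non-negativity, $x_{ih}y_{hj}\le\delta$ whenever $i$ or $j$ is new. So, in $H_0$ of the components, all $2P$ new entries are at most $\delta/c$. In any other component, the product of the largest new entry of $X$ and the largest new entry of $Y$ is at most $\delta$. This condition has volume $O(\delta^P\log(1/\delta))$. Hence
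\[
V(\eps)=O\bigl(\delta^{2PH_0+P(H-H_0)}(\log(1/\delta))^H\bigr),
\]
which proves the lower bound.
\end{proof}

Computing the non-negative rank is NP-hard \cite{Vavasis}. For $H=\min\{M,N\}$, the matrix $C_P$ has an obvious factorization in the cube. Thus, when $H$ is part of the input, computing the RLCT is NP-hard even if true parameters are supplied. Unless $\mathrm P=\mathrm{NP}$, no formula for the RLCT of all true matrices can be evaluated in time polynomial in both $H$ and the input length.

\subsection{Other Distributions and Models}

Hayashi and Watanabe \cite{HW} showed that Poisson and exponential observations give the same RLCT as the squared error when the factors are positive. The next result allows zeros in the Poisson case. It also covers other latent variable models at non-generic true distributions. Parameters range over bounded rational intervals. The priors are uniform, except that mixing weights may have a Dirichlet prior with rational hyperparameters.

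\begin{prop}\label{prop:models}
Fix $H$. The formula and the polynomial-time algorithm of Theorem \ref{thm:block} apply to the following models, with labels given by the true parameters. In each case, the RLCTs have a common denominator which does not depend on the size or on the true distribution.
\begin{enumerate}
\item[\rm(a)] Poisson NMF of inner dimension $H$, at any realizable true matrix.
\item[\rm(b)] Factorization of a tensor of fixed order into $H$ rank-one terms, with Gaussian noise.
\item[\rm(c)] Factor analysis with $H$ factors and any number of variables, at any realizable positive definite covariance matrix.
\item[\rm(d)] The latent class model with $H$ classes and any number of binary items, at any realizable distribution of full support.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to find a function of the form (\ref{eq:block}) which is comparable to the Kullback--Leibler divergence wherever either of them is small.

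(a) The divergence from a Poisson mean $c$ to a mean $z$ is $z-c+c\log(c/z)$ if $c>0$, and $z$ if $c=0$. So we may use
\[
\|XY-C\|^2+\sum_{(i,j):\,C_{ij}=0}\ \sum_{h}\bigl(\sqrt{x_{ih}}\sqrt{y_{hj}}\bigr)^2 .
\]
For non-negative true factors, $C_{ij}=0$ exactly when $A_{i\cdot}$ and $B_{\cdot j}$ have disjoint supports. For each $h$ and each $S\subset\{1,\dots,H\}$, add the coordinate $\mathbf 1[\operatorname{supp}A_{i\cdot}=S]\sqrt{x_{ih}}$ to the vector of row $i$. Add separate coordinates of the same kind for the columns. For each $h$ and each pair of disjoint sets, add to $T$ the product of the corresponding row and column coordinates.

(b) Use one kind of block for each mode, as for NMF, and let $k$ be the order of the tensor.

(c) Let $x_i$ and $x_i^0$ be the model and true loadings of variable $i$. Block $i$ consists of $x_i$ and its noise variance. The divergence is comparable to $\|\Sigma-\Sigma^0\|^2$, where $\Sigma$ and $\Sigma^0$ are the covariance matrices. Take
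\[
v_i=(x_i,\ x_i^0,\ \Sigma_{ii}-\Sigma^0_{ii},\ 1),\qquad
T(v_i,v_j)=\bigl(x_i\cdot x_j-x_i^0\cdot x_j^0,\ (\Sigma_{ii}-\Sigma_{ii}^0)\cdot1\bigr).
\]
For a single variable, use $k=1$ instead.

(d) Let $x_i,x_i^0\in[0,1]^H$ be the model and true success probabilities of item $i$ in the $H$ classes. Put $z_i=(x_i,x_i^0)$. Let $\omega\in\R^{2H}$ list the model weights followed by the negatives of the true weights. The moments are an invertible linear function of the cell probabilities. So the divergence is comparable to $\sum_SD_S^2$, where
\[
D_S=\sum_{h=1}^{2H}\omega_h\prod_{i\in S}z_{ih}
\]
and $S$ runs over all sets of items. If $i_1,\dots,i_{2H}\in S$ are distinct, then
\[
\prod_{g=1}^{2H}(z_{i_gh}-z_{i_gg})=0\qquad(1\le h\le2H).
\]
Multiply by $\omega_h$ and by $z_{ih}$ for the other $i\in S$, expand, and sum over $h$. This expresses $D_S$ by the $D_{S'}$ with $S'\subsetneq S$, with bounded coefficients. Thus only sets with $|S|<2H$ are needed.

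Use one block with vector $(\omega,0,0)$ for the mixing weights. Its function $w$ is the unnormalized Dirichlet density in the first $H-1$ coordinates, extended by zero outside the simplex. Use a block with vector $(0,1,z_i)$ for each item. Take $k=2H$, and let $T$ list the $D_S$ for all subsets $S$ of its last $2H-1$ arguments. The coordinate $1$ is used for the arguments outside $S$, so $T$ is multilinear. If there are $N<2H-1$ items, take $k=N+1$; this adds only finitely many block models.
\end{proof}

\subsection{Future Study}

The tables are produced by quantifier elimination. The constants which depend on $H$ are therefore very large, and we have not implemented the algorithm. Short explicit tables for small $H$, and the least denominator $D$ in Corollary \ref{cor:main}, remain to be found.

The error in Theorem \ref{thm:data} is bounded in probability as $n$ grows, but the bound depends on the size and on the true matrix. We do not know whether it can be made to tend to zero at the same computational cost.

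\section{Conclusion}

For each inner dimension, the RLCT of NMF at every true matrix of every size is given by one finite formula. The RLCT and its multiplicity can be computed in polynomial time. They give the exact leading term of the Bayesian generalization error, and the log marginal likelihood up to an error bounded in probability. The proof rests on the fact that a bounded core of rows and columns separates all the others. It applies equally to latent class models, factor analysis and tensor factorization.

\begin{thebibliography}{99}

\bibitem{Aoyagi} M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. \emph{Neural Networks} 18 (2005), 924--933.

\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{Proc. STOC}, 2012. arXiv:1111.0952.

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.

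\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{Cemgil} A. T. Cemgil. Bayesian inference for nonnegative matrix factorisation models. \emph{Computational Intelligence and Neuroscience}, 2009.

\bibitem{CEGS} B. Chazelle, H. Edelsbrunner, L. Guibas and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. \emph{Theoret. Comput. Sci.} 84 (1991), 77--105.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{FA} M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant and D. Windisch. Singular learning theory for factor analysis. arXiv:2511.15419.

\bibitem{Drton} M. Drton and M. Plummer. A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. B} 79 (2017), 323--380.

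\bibitem{Hayashi20} N. Hayashi. Variational approximation error in non-negative matrix factorization. \emph{Neural Networks} 126 (2020), 65--75.

\bibitem{HME} N. Hayashi, Y. Maeda and Y. Esaki. Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.

\bibitem{HW} N. Hayashi and S. Watanabe. Upper bound of Bayesian generalization error in non-negative matrix factorization. \emph{Neurocomputing} 266 (2017), 21--28. arXiv:1612.04112.

\bibitem{HW2} N. Hayashi and S. Watanabe. Tighter upper bound of real log canonical threshold of non-negative matrix factorization and its application to Bayesian inference. \emph{Proc. IEEE SSCI}, 2017.

\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{Kosta} D. Kosta and D. Windisch. Classification of real hyperplane singularities by real log canonical thresholds. arXiv:2411.13392.

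\bibitem{Lee} D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature} 401 (1999), 788--791.

\bibitem{Lin} S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. \emph{J. Algebraic Statistics} 8 (2017), 22--55.

\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47 (1997), 859--884.

\bibitem{Moitra} A. Moitra. An almost optimal algorithm for computing nonnegative rank. \emph{SIAM J. Comput.} 45 (2016), 156--173.

\bibitem{Paatero} P. Paatero and U. Tapper. Positive matrix factorization: a non-negative factor model with optimal utilization of error estimates of data values. \emph{Environmetrics} 5 (1994), 111--126.

\bibitem{Parusinski} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27 (1994), 661--696.

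\bibitem{RG03} D. Rusakov and D. Geiger. Automated analytic asymptotic evaluation of the marginal likelihood for latent models. \emph{Proc. UAI}, 2003.

\bibitem{RG05} D. Rusakov and D. Geiger. Asymptotic model selection for naive Bayesian networks. \emph{J. Mach. Learn. Res.} 6 (2005), 1--35.

\bibitem{STT} G. Sergeant-Perthuis, E. Tsigaridas and J. Tsukahara. Exact algebraic computation of learning coefficients for two-dimensional singular models. arXiv:2608.20183.

\bibitem{Vavasis} S. A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20 (2009), 1364--1377.

\bibitem{Watanabe09} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{Watanabe18} S. Watanabe. \emph{Mathematical Theory of Bayesian Statistics}. CRC Press, 2018.

\end{thebibliography}

\end{document}
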